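\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{A Short Proof of a Corrected Convergence Theorem\\ for Zeroth-Order Federated Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedMeZO fine-tunes a language model across $N$ clients, each taking $H$ zeroth-order steps in each of $T$ rounds. Ling, Chen, Yao, Li and Shen stated a stepwise descent theorem for this method and deduced the rate $O(r^{3/2}(NHT)^{-1/2})$, where $r$ is the effective rank of the Hessian. We show that their theorem is false as printed, for both i.i.d.\ and non-i.i.d.\ data, so it cannot be proved in that form. We then prove a corrected theorem by one short argument that covers both settings. It gives the better rate $O(r^{1/2}(NHT)^{-1/2})$ for large $T$. The proof writes a zeroth-order step as a stochastic gradient step plus Gaussian noise, and charges the noise to the trace of the Hessian. The ambient dimension remains in a lower-order drift term, and an example shows that the stepwise bound needs this term.
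\end{abstract}

\section{Introduction}

Federated learning trains a shared model on data that stay with the clients \cite{fedavg}. Zeroth-order optimization suits clients with little memory, because it needs only forward passes \cite{mezo}. Its classical guarantees, however, deteriorate with the number of parameters $d$ \cite{ns,fedzo}. Ling et al.\ \cite{ling} combined the two methods under the name FedMeZO and argued that an effective rank $r\ll d$ governs convergence. Their main result is a bound on the loss after one round (Theorem 3.1 there, with Theorem 3.4 for heterogeneous data).

A search for a simpler proof of that result raises three questions. (\textbf{Q1}) Is the printed inequality true? (\textbf{Q2}) Does the advertised dependence on $r$, $N$, $H$ and $T$ have a short, rigorous proof? (\textbf{Q3}) Where must $d$ still appear?

The answer to Q1 is no. We therefore do not prove the printed theorem at full strength, and we prove a corrected statement in its place. We make three contributions.
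\begin{itemize}
\item We give quadratic counterexamples to both printed descent theorems.
\item We prove a corrected descent theorem for the same algorithm, for any $H$ and for both data settings. In the i.i.d.\ case with $H\ge2$, large $d$ and low rank, it covers every learning rate allowed in \cite{ling}. The whole proof is in Sections~\ref{sec:lemma} and~\ref{sec:proof}, and it uses no lemma of \cite{ling}.
\item We show that the new noise and drift terms are needed. We also recover the printed i.i.d.\ inequality on a smaller range of parameters.
\end{itemize}

\section{Preliminaries}

\subsection{Background and Related Works}

\paragraph{Zeroth-Order Optimization in Federated Learning.}
Fang et al.\ \cite{fedzo} proved the rate $O(\sqrt{d/(NHT)})$ without a rank assumption. The work closest to ours is that of Li et al.\ \cite{decomfl}, who obtain an effective-rank rate for one local step per round. They also point out that the proof in \cite{ling} bounds the term $T_1$ of its Eq.~(16) in the wrong direction. Our examples show that the statement fails as well. Later effective-rank analyses concern other algorithms, including a preconditioned method with shared directions and several local steps \cite{hiso}, and a hybrid method for split learning \cite{heron}.

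\paragraph{Curvature and Dimension Dependence.}
Replacing $d$ by a Hessian trace goes back to Malladi et al.\ \cite{mezo} and Yue et al.\ \cite{yue}; see also \cite{dpzero}. Two recent papers show, for centralized problems, that a trace bound at each point suffices. Akiyama \cite{akiyama} treats the two-point method under a trace-norm bound. His proof uses Gaussian integration by parts and an orthogonal splitting of the direction, as ours does, together with the Poincar\'e inequality and a Bochner identity. His finite-difference error is free of $d$, whereas ours is not. Peng, Tang and Jia \cite{peng} treat a three-point method under the one-sided pointwise condition that we use.

\paragraph{Origin of the Techniques.}
Our tools are standard. Gaussian integration by parts is Stein's identity \cite{stein}, and the finite-difference estimate follows Nesterov and Spokoiny \cite{ns}. Tracking a virtual average of the clients comes from the analysis of local SGD \cite{stich}. The saving comes from how these are combined. Once the Gaussian noise is removed, only the ordinary descent inequality is needed. One scalar inequality then replaces the drift recursion that \cite{ling} solves separately in each data setting. We need no smoothed objective, and no argument that Gaussian steps stay inside a ball.

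\subsection{Problem Formulation}

\paragraph{Federated Learning.}
The objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\R^d$, where $f_i(\theta)=\E F_i(\theta,\B_i)$ and $\B_i$ is a random mini-batch of client $i$.

\paragraph{The FedMeZO Algorithm.}
Fix a learning rate $\eta>0$ and a perturbation scale $\mu>0$. In round $t$, client $i$ starts at $x_i^0=\theta^t$ and computes, for $0\le k<H$,
\[
x_i^{k+1}=x_i^k-\eta e_i^k,\qquad
e_i^k=\frac{F_i(x_i^k+\mu z_i^k,\B_i^k)-F_i(x_i^k-\mu z_i^k,\B_i^k)}{2\mu}\,z_i^k .
\]
All mini-batches $\B_i^k$ and directions $z_i^k\sim\mathcal N(0,I)$ are independent. The server sets $\theta^{t+1}=\frac1N\sum_i x_i^H$. We write $\E_t$ for expectation given $\theta^t$.

\subsection{Lemmas and Assumptions}

\begin{assumption}[Low Effective Rank]\label{a:rank}
The function $f$ is $C^2$. For some $r\ge1$ and every $\theta$, there is a matrix $0\preceq\Hs(\theta)\preceq LI$ with $\nabla^2f(\theta)\preceq\Hs(\theta)$ and $\tr\Hs(\theta)\le r\|\Hs(\theta)\|_{\rm op}$.
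\end{assumption}

\begin{assumption}[Bounded, Smooth Loss]\label{a:smooth}
We have $f^*=\inf f>-\infty$, and every $\nabla F_i(\cdot,\B)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Mini-batch Error]\label{a:batch}
For all $i$ and $\theta$, we have $\E\|\nabla F_i(\theta,\B_i)\|^2\le c_g\|\nabla f_i(\theta)\|^2+\sigma_g^2$, where $c_g\ge1$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{a:het}
For all $i$ and $\theta$, we have $\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le c_h\|\nabla f(\theta)\|^2+\sigma_h^2$. The i.i.d.\ case is $c_h=\sigma_h=0$.
\end{assumption}

These are the assumptions of \cite{ling}, with two differences in Assumption~\ref{a:rank}. First, we make the normalization $0\preceq\Hs\preceq LI$ explicit. The upper bound appears in \cite{mezo} but is omitted in \cite{ling}. Without it, $LI$ plus a large rank-one matrix would give every smooth function effective rank at most $2$. Second, \cite{ling} imposes the Hessian bound on a ball around the iterate $\theta^t$. Since $\theta^0$ is arbitrary and later iterates are random, we read this as a condition at every point, and we then need only the center of each ball. We do not treat a bound known only along one run. Our counterexamples have a constant $\Hs$, so they apply under either reading.

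We use two classical Gaussian identities. Let $z\sim\mathcal N(0,I)$ and $W\sim\mathcal N(0,\Sigma)$. For a vector $v$, a symmetric matrix $A$, and a $C^1$ map $\Phi:\R^d\to\R^d$ with bounded derivative,
\begin{align}
\E\bigl[(z^\top v)^2\,z^\top Az\bigr]&=\|v\|^2\tr A+2v^\top Av,\label{eq:moment}\\
\E\langle\Phi(W),W\rangle&=\E\tr\bigl(\Sigma\,D\Phi(W)\bigr).\label{eq:stein}
\end{align}
Assumption~\ref{a:rank} enters the analysis only through the following lemma.

\begin{lemma}[One Averaged Step]\label{lem:step}
Let Assumptions~\ref{a:rank} and~\ref{a:smooth} hold. Let $g_1,\dots,g_N$ be square-integrable random vectors and $z_1,\dots,z_N\sim\mathcal N(0,I)$, all independent. Put $m=\frac1N\sum_i\E g_i$. For every $y\in\R^d$,
\[
\E f\Bigl(y-\frac\eta N\sum_i z_iz_i^\top g_i\Bigr)
\le f(y)-\eta\langle\nabla f(y),m\rangle
+\frac{\eta^2L}{2}\Bigl(\|m\|^2+\frac{r+3}{N^2}\sum_i\E\|g_i\|^2\Bigr).
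\]
\end{lemma}

\section{Main Results}

\subsection{Convergence Analysis in the i.i.d.\ Case}

Put $\gamma=(dr+d-2)/(d+2)$ and $\zeta=1/(\gamma d)$. Theorem 3.1 of \cite{ling} asserts that
\begin{equation}\label{eq:oldeta}
\eta\le\min\Bigl\{\frac1{3HL\sqrt{c_gd}},\ \frac N{3HLc_g},\ \frac1{H^2}\Bigr\}
\end{equation}
implies
\begin{equation}\label{eq:old}
\E_tf(\theta^{t+1})\le f(\theta^t)-\Bigl(\frac2\gamma-\frac{2\zeta}d\Bigr)\eta\|\nabla f(\theta^t)\|^2
+\frac{2\sigma_g^2\zeta\eta L}{NHd}+\frac{\zeta\eta\mu^2L^3}{2NH}.
\end{equation}
Section~\ref{sec:quad} refutes this. To state the correction, define
\begin{equation}\label{eq:ab}
a=\eta L\bigl(H+\sqrt{H(d+1)}\bigr),\qquad b=\frac{\eta L(r+3)}N,
\end{equation}
which measure the drift of the clients and the noise left after averaging. The error per step will be
\[
R(\sigma)=(b+3a^2)\sigma^2+10\mu^2L^2(d+2)^3 .
\]

\begin{theorem}[Stepwise Loss Descent, i.i.d.\ Setting]\label{thm:iid}
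Let Assumptions~\ref{a:rank}--\ref{a:het} hold with $c_h=\sigma_h=0$. If $a\le1/(4\sqrt{c_g})$ and $b\le1/(10c_g)$, then
\[
\E_tf(\theta^{t+1})\le f(\theta^t)-\frac{\eta H}8\|\nabla f(\theta^t)\|^2+\eta H\,R(\sigma_g).
\]
\end{theorem}

Condition \eqref{eq:oldeta} implies the bound on $a$ when $H\ge2$ and $d\ge1000$. It implies the bound on $b$ when $r+3\le0.3\,NH\sqrt{d/c_g}$. Thus no learning rate is lost in the regime that motivates FedMeZO. Taking expectations and summing over rounds gives a global bound.

\begin{corollary}[Global Convergence, i.i.d.\ Setting]\label{cor:global}
Under the conditions of Theorem~\ref{thm:iid}, with $\Delta=f(\theta^0)-f^*$,
\[
\min_{0\le t<T}\E\|\nabla f(\theta^t)\|^2\le\frac{8\Delta}{\eta HT}+8R(\sigma_g).
\]
\end{corollary}

Substituting $r+3\le4r$ and $a^2\le2\eta^2L^2H(H+d+1)$ gives the rate.

\begin{corollary}[Convergence Rate, i.i.d.\ Setting]\label{cor:rate}
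Take $\eta=\sqrt{N/(rHT)}$ and $\mu^2\le T^{-1}(d+2)^{-3}$, with $T$ large enough that Theorem~\ref{thm:iid} applies. Then
\[
\min_{0\le t<T}\E\|\nabla f(\theta^t)\|^2
\le(8\Delta+32L\sigma_g^2)\sqrt{\frac r{NHT}}
+\frac{L^2}T\Bigl(\frac{48N(H+d+1)\sigma_g^2}r+80\Bigr).
\]
\end{corollary}

The leading term is smaller by a factor of $r$ than the one announced in \cite{ling}, though our choices of $\eta$ and $\mu$ differ from theirs. For fixed $L$, $\Delta$, $\sigma_g$ and for $r\le d$, it dominates once $T\gtrsim N^3H(H+d)^2/r^3$. The choice in \cite{ling} also requires $T$ to grow with $d$, but only linearly.

\subsection{Convergence Analysis in the Non-i.i.d.\ Case}

Theorem 3.4 of \cite{ling} is the analogue of \eqref{eq:old} for heterogeneous data. Under \eqref{eq:oldeta}, at a point with $\nabla f(\theta^t)=0$, it asserts that
\begin{equation}\label{eq:oldnon}
\E_tf(\theta^{t+1})-f(\theta^t)\le
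\frac{2(3c_g\sigma_h^2+\sigma_g^2)\zeta L\eta}{NHd}+\frac{\zeta\eta\mu^2L^3}{2NH}-\frac{2\eta\sigma_h^2}{\gamma N}.
\end{equation}
Section~\ref{sec:quad} refutes this too. In the corrected bound, heterogeneity only enlarges two constants:
\[
c=c_g(1+c_h),\qquad\sigma^2=\sigma_g^2+c_g\sigma_h^2 .
\]

\begin{theorem}[Stepwise Loss Descent, Non-i.i.d.\ Setting]\label{thm:non}
Let Assumptions~\ref{a:rank}--\ref{a:het} hold. If $a\le1/(4\sqrt c)$ and $b\le1/(10c)$, then
\[
\E_tf(\theta^{t+1})\le f(\theta^t)-\frac{\eta H}8\|\nabla f(\theta^t)\|^2+\eta H\,R(\sigma).
\]
\end{theorem}

The same summation as before completes the answer to Q2.

\begin{corollary}[Global Convergence and Rate, Non-i.i.d.\ Setting]
Under the conditions of Theorem~\ref{thm:non}, the bounds of Corollaries~\ref{cor:global} and~\ref{cor:rate} hold with $\sigma$ in place of $\sigma_g$.
\end{corollary}

\subsection{Implications}

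Comparing Theorem~\ref{thm:iid} with \eqref{eq:old} term by term shows that part of the printed statement survives.

\begin{corollary}[The Printed Inequality on a Smaller Range]\label{cor:printed}
Under the conditions of Theorem~\ref{thm:iid}, inequality \eqref{eq:old} holds if $H\gamma\ge16$ and $R(\sigma_g)\le2\sigma_g^2\zeta L/(NH^2d)$. When $\sigma_g>0$, the last condition holds for all sufficiently small $\eta$ and $\mu$.
\end{corollary}

The argument in \cite{ling} that heterogeneity speeds up convergence draws on the negative term of \eqref{eq:oldnon}. The corrected bound gives no support to that conclusion.

As for Q3, the dimension enters our bounds in two places. Its effect on the finite-difference error is offset by taking $\mu$ small, and we have not optimized that term. Its effect on the drift term $a^2\sigma^2$ cannot be removed from the stepwise bound, as Section~\ref{sec:drift} shows. It does disappear if the mini-batch losses satisfy a two-sided condition of the kind used in \cite{dpzero}.

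\begin{proposition}[Dimension-Free Drift]\label{prop:two}
Suppose also that every $F_i(\cdot,\B)$ is $C^2$ with $-A\preceq\nabla^2F_i(\cdot,\B)\preceq A$, for one matrix $0\preceq A\preceq LI$ with $\tr A\le rL$. Then Theorems~\ref{thm:iid} and~\ref{thm:non} hold with $a=\eta L\bigl(H+\sqrt{H(r+1)}\bigr)$.
\end{proposition}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:lemma}

Since $\nabla f$ is Lipschitz, the expectations below are finite and may be differentiated. Let $W\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq vI$. At every point, $\tr(\Sigma\nabla^2f)\le\tr(\Sigma\Hs)\le vrL$. Hence \eqref{eq:stein} gives, for every $x$,
\begin{equation}\label{eq:noise}
\E f(x+W)-f(x)=\int_0^1\tau\,\E\tr\bigl(\Sigma\nabla^2f(x+\tau W)\bigr)\,d\tau\le\frac{vrL}2 .
\end{equation}

Let $u_i=g_i/\|g_i\|$, or a fixed unit vector if $g_i=0$. Write $z_i=s_iu_i+w_i$ with $w_i\perp u_i$. Given $g_i$, the variables $s_i\sim\mathcal N(0,1)$ and $w_i\sim\mathcal N(0,I-u_iu_i^\top)$ are independent, and
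\[
z_iz_i^\top g_i=s_i^2g_i+s_i\|g_i\|\,w_i .
\]
Given all $g_i$ and $s_i$, the vector $W=-\frac\eta N\sum_is_i\|g_i\|w_i$ is a centered Gaussian with covariance at most $\frac{\eta^2}{N^2}\sum_is_i^2\|g_i\|^2I$. By \eqref{eq:noise}, it adds at most $\frac{\eta^2rL}{2N^2}\sum_i\E\|g_i\|^2$ to the expected loss.

What remains is the step $y-\eta q$ with $q=\frac1N\sum_is_i^2g_i$. Independence and $\E s_i^4=3$ give $\E q=m$ and $\E\|q\|^2\le\|m\|^2+\frac3{N^2}\sum_i\E\|g_i\|^2$. Now take expectations in $f(y-\eta q)\le f(y)-\eta\langle\nabla f(y),q\rangle+\frac{\eta^2L}2\|q\|^2$. \qed

\subsection{Proof of Theorems~\ref{thm:iid} and~\ref{thm:non}}\label{sec:proof}

The first theorem is a special case of the second. Condition on $\theta^t=\theta$ and put $g=\nabla f(\theta)$. For a family $X=(X_i)$ of random vectors, one per client, use the $L^2$ norm
\[
\tn X=\Bigl(\frac1N\sum_i\E\|X_i\|^2\Bigr)^{1/2}.
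\]
A single random vector counts as a constant family. The client average $\bar X$ satisfies $\tn{\bar X}\le\tn X$.

Split the estimator as $e_i^k=h_i^k+\xi_i^k$, where $h_i^k=z_i^k(z_i^k)^\top g_i^k$ and $g_i^k=\nabla F_i(x_i^k,\B_i^k)$. Smoothness gives $\|\xi_i^k\|\le\frac12\mu L\|z_i^k\|^3$. Since $\E\|z_i^k\|^6=d(d+2)(d+4)\le(d+2)^3$,
\[
\tn{\xi^k}\le\delta:=\tfrac12\mu L(d+2)^{3/2}.
\]

\paragraph{Drift.}
Let $S=\delta+\max_{k<H}\tn{g^k}$, which is finite by induction on $k$. For each $i$, the vectors $h_i^k-g_i^k$ are martingale differences. Their second moments are $(d+1)\E\|g_i^k\|^2$ by \eqref{eq:moment}. Apply orthogonality to these differences and the triangle inequality to the terms $g^j+\tau\xi^j$. For $k\le H$ and $\tau\in[0,1]$, this gives
\begin{equation}\label{eq:drift}
\eta L\,\tn{\textstyle\sum_{j<k}(h^j+\tau\xi^j)}\le\eta L\bigl(\sqrt{H(d+1)}+H\bigr)S=aS .
\end{equation}
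The vectors $\nabla f_i(\theta)-g$ average to zero, so Assumptions~\ref{a:batch} and~\ref{a:het} give
\[
\frac1N\sum_i\E\|\nabla F_i(\theta,\B_i^k)\|^2\le V:=c\|g\|^2+\sigma^2 .
\]
Smoothness and \eqref{eq:drift} with $\tau=1$ now yield $S\le\delta+\sqrt V+aS$. As $a\le\frac14$,
\begin{equation}\label{eq:S}
S^2\le\tfrac{16}9(\sqrt V+\delta)^2\le2V+16\delta^2 .
\end{equation}

\paragraph{Descent.}
Define
\[
y^k=\theta-\eta\sum_{j<k}\bar h^j,\qquad p^k=\nabla f(y^k),\qquad m^k=\frac1N\sum_i\nabla f_i(x_i^k).
\]
By smoothness and \eqref{eq:drift}, both $\tn{p^k-g}$ and $\tn{m^k-g}$ are at most $aS$. In particular $\tn{m^k}\le G:=\|g\|+aS$. The identity
\[
2\langle p,m\rangle=\|g\|^2+\|p+m-g\|^2-\|p-g\|^2-\|m-g\|^2
\]
gives $\E\langle p^k,m^k\rangle\ge\frac12\|g\|^2-a^2S^2$. Given the first $k$ local steps, the $g_i^k$ are independent with means $\nabla f_i(x_i^k)$. So Lemma~\ref{lem:step} applies at $y^k$, and summing over $k<H$ gives
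\begin{equation}\label{eq:virtual}
\E f(y^H)-f(\theta)\le\eta H\Bigl[-\tfrac12\|g\|^2+\bigl(a^2+\tfrac b2\bigr)S^2+\tfrac{\eta L}2G^2\Bigr].
\end{equation}
The segment from $y^H$ to $\theta^{t+1}$ consists of the points $\theta-\eta\sum_{j<H}(\bar h^j+\tau\bar\xi^j)$. For each $\tau$, the gradient of $f$ there has $L^2$ norm at most $G$, again by \eqref{eq:drift}. Integrating over $\tau$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:last}
\E f(\theta^{t+1})-\E f(y^H)\le\eta H\,\delta G .
\end{equation}

\paragraph{Constants.}
We have $\eta L\le a/(1+\sqrt2)\le\frac19$ and $\delta G\le\frac1{144}G^2+36\delta^2$. Therefore
\[
\tfrac{\eta L}2G^2+\delta G\le\tfrac1{16}G^2+36\delta^2\le\tfrac18\|g\|^2+\tfrac18a^2S^2+36\delta^2 .
\]
Put $\lambda=\frac94a^2+b$, so that $\lambda\le\lambda c\le\frac9{64}+\frac1{10}<\frac14$. Adding \eqref{eq:virtual} and \eqref{eq:last} and using \eqref{eq:S},
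\[
\frac{\E f(\theta^{t+1})-f(\theta)}{\eta H}
\le-\tfrac38\|g\|^2+\lambda(V+8\delta^2)+36\delta^2
\le-\tfrac18\|g\|^2+\lambda\sigma^2+38\delta^2 .
\]
Finally, $\lambda\sigma^2+38\delta^2\le R(\sigma)$. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Consider the seminorm $\|v\|_A=(v^\top Av/L)^{1/2}\le\|v\|$. A symmetric matrix $M$ with $-A\preceq M\preceq A$ satisfies $|w^\top Mv|\le L\|w\|_A\|v\|_A$, and hence $\|Mv\|\le L\|v\|_A$. The gradients of $F_i(\cdot,\B)$, $f_i$ and $f$ are thus $L$-Lipschitz from $\|\cdot\|_A$ to $\|\cdot\|$. By \eqref{eq:moment}, $\E\|zz^\top v-v\|_A^2\le(r+1)\|v\|^2$. So \eqref{eq:drift} holds with $r$ in place of $d$ when its left side is measured in $\|\cdot\|_A$. We used \eqref{eq:drift} only to bound differences of gradients, so the rest of the proof is unchanged. \qed

\section{Counterexamples}

Throughout, $u$ is the first coordinate vector and $\B$ is a uniform random sign.

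\subsection{The Printed Theorems Fail}\label{sec:quad}

\paragraph{The i.i.d.\ Case.}
Let $P$ project onto the first $r$ coordinates, and give every client the loss
\[
F_i(\theta,\B)=\tfrac12\|P\theta\|^2+\B\sigma_g\langle u,\theta\rangle .
\]
All assumptions hold with $L=c_g=1$ and $\Hs=P$. Central differences are exact on quadratics, so $e_i^0=z_i^0(z_i^0)^\top(g+\B_i^0\sigma_gu)$ with $g=P\theta^0$. By \eqref{eq:moment}, $Pe_i^0$ has mean $g$ and second moment $(r+2)(\|g\|^2+\sigma_g^2)$. For $H=1$ and every $\mu$, it follows that
\begin{equation}\label{eq:exact}
\E f(\theta^1)-f(\theta^0)=-\eta\Bigl(1-\frac\eta2-\frac{\eta(r+1)}{2N}\Bigr)\|g\|^2+\frac{\eta^2(r+2)\sigma_g^2}{2N}.
\end{equation}
Take $d=100$, $r=N=\sigma_g=1$, $\eta=1/30$, $\mu\le1$ and $\theta^0=0$. Then \eqref{eq:oldeta} holds, and the expected loss rises by exactly $1/600$. Since $\zeta\le1/100$, inequality \eqref{eq:old} allows a rise of less than $1/5000$. So Theorem 3.1 of \cite{ling} is false.

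Identity \eqref{eq:exact} also accounts for three features of our results.
\begin{itemize}
\item The noise term $\eta Hb\sigma_g^2$ is attained at $H=1$, up to a constant factor.
\item A bound on $b$ is necessary. If $\sigma_g=0$ and $\eta(r+1)\ge2N$, the expected loss rises whenever $g\ne0$.
\item Corollary~\ref{cor:printed} must restrict $\eta$ severely. For $\sigma_g>0$ and $\theta^0=0$, inequality \eqref{eq:old} holds for all $\mu>0$ only if $\eta\le4/((r+2)\gamma d^2)$.
\end{itemize}

\paragraph{The Non-i.i.d.\ Case.}
Take two clients with the deterministic losses $\frac12\langle u,\theta\rangle^2\pm\langle u,\theta\rangle$. The assumptions hold with $L=r=c_g=\sigma_h=1$, $\sigma_g=0$ and any $c_h\ge0$. Keep $d=100$, $H=1$, $\eta=1/30$, $\mu\le1$ and $\theta^0=0$. The right side of \eqref{eq:oldnon} equals
\[
\frac\eta{2\gamma}\Bigl(\frac6{d^2}+\frac{\mu^2}{2d}-2\Bigr)<0 .
\]
The left side is nonnegative, because $\theta^0$ minimizes $f$. So Theorem 3.4 of \cite{ling} is false.

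\subsection{The Drift Term Must Depend on the Dimension}\label{sec:drift}

For $s\sim\mathcal N(0,1)$, let $\varepsilon=\frac13\bigl(2^{-1/2}-\E(2+s^2)^{-1/2}\bigr)>0$ and $\kappa=2^{-1/2}-\varepsilon$. Define
\[
f(\theta)=\kappa\langle u,\theta\rangle-\sqrt{1+\|\theta\|^2}+\frac{\|\theta\|^2}{2d},
\qquad F_i(\theta,\B)=f(\theta)+\B\,d\,\langle u,\theta\rangle .
\]
Then $f$ is bounded below and $-I\preceq\nabla^2f\preceq I/d$. The i.i.d.\ assumptions hold with $L=c_g=1$, $\sigma_g=d$, $r=2$ and $\Hs=\operatorname{diag}(1,\frac1d,\dots,\frac1d)$. Take $H=2$, $\eta=d^{-3/2}$ and $\theta^0=u$. For large $d$, both \eqref{eq:oldeta} and the conditions of Theorem~\ref{thm:iid} hold.

Fix $d$, and let $\mu\to0$ and $N\to\infty$. The clients are independent copies of one another, so $\theta^1$ converges in $L^2$ to
\[
\hat\theta=u-\eta\nabla f(u)-\eta\,\E\nabla f(x),\qquad\text{where }
x=u-\eta zz^\top\bigl(\nabla f(u)+\B d\,u\bigr).
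\]
By smoothness, $\E f(\theta^1)\to f(\hat\theta)$. Here $\nabla f(u)=(\frac1d-\varepsilon)u$, and $\E\nabla f(x)$ is a multiple of $u$ by rotational symmetry.

Now let $d\to\infty$, and write $s=\langle u,z\rangle$. In probability, $\langle u,x\rangle\to1$ and $\|x\|^2-(1+s^2)\to0$. Bounded convergence gives
\[
\langle u,\E\nabla f(x)\rangle=\kappa-\E\frac{\langle u,x\rangle}{\sqrt{1+\|x\|^2}}+O(1/d)\longrightarrow2\varepsilon .
\]
Thus $\hat\theta=u-(\varepsilon+o(1))\eta u$, and $f(\hat\theta)-f(u)=(\varepsilon^2+o(1))\eta$.

Since $a^2\sigma_g^2\to2$, the loss rises by a constant multiple of $\eta Ha^2\sigma_g^2$, while the other error terms of Theorem~\ref{thm:iid} have vanished. The theorem would therefore be false if $d$ were replaced in \eqref{eq:ab} by any quantity that is $o(d)$.

\section{Conclusion}

The printed descent theorems for FedMeZO are false, but their main message is correct: the effective rank governs the leading term of the convergence rate, with linear speedup in clients and local steps. One Gaussian lemma and one drift inequality prove this for both data settings, with $r^{1/2}$ in place of $r^{3/2}$. Under a one-sided Hessian bound the dimension persists in the client drift, and a common two-sided bound removes it from that term.

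\end{document}
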